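# Optimal Learning of Quasiconcave Functions via Nested Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasiconcavity is a standard shape constraint for production functions, utilities and unimodal densities. Its statistical theory has two gaps: (i) the minimax rate of regression is undetermined in dimensions two and three, and (ii) the least squares estimator relies on mixed-integer programming. In this article, we address both. We show that bounded quasiconcave functions of $d\ge2$ variables have $L_p$ bracketing entropy of order exactly $\varepsilon^{-\max\{(d+1)/2,\;p(d-1)/2\}}$, with no logarithmic factor at the critical value of $p$. The proof encodes the supporting hyperplanes of all level sets in one tree. It follows that the minimax squared error is of order $n^{-4/7}$ for $d=2$ and $n^{-2/(d+1)}$ for $d\ge3$. We also show that unimodal densities bounded by $B$ have minimax $L_1$ risk of order $(\log B/n)^{2/(d+5)}$, which extends a theorem of Birgé to every dimension. Finally, we give an estimator that attains these rates up to logarithmic factors and runs in polynomial time for each fixed $d$. In regression, it is nearly minimax for all $L_p$ losses at once and adapts to polyhedral level sets.

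## 1 Introduction

Shape constraints allow a function to be learned without a parametric form or a smoothness assumption. One of the weakest such constraints asks only that the set of good inputs be convex, whatever the standard for "good". The corresponding regression model is

$$
Y=f(X)+\xi,\qquad \{x\in[0,1]^d: f(x)>\pi\}\ \text{ is convex for every level }\pi, \tag{1}
$$

where $\xi$ is centered noise. Such an $f$ is called quasiconcave. Replacing $f$ by $1-f$ gives the equivalent quasiconvex model. The constraint appears in several learning problems.

- **Production and utility functions.** Convexity of input requirement sets, or of preferences, is exactly quasiconcavity. It is often combined with monotonicity (Mukherjee et al., 2024).
- **Models with an unknown link.** Any nondecreasing transformation of a linear or concave function is quasiconcave.
- **Convex concepts.** When $f$ takes two values, (1) is the problem of learning a convex set from noisy labels (Korostelev and Tsybakov, 1993).
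- **Unimodal densities.** Convexity of all density contours is a classical definition of multivariate unimodality (Hartigan, 1987; Polonik, 1995).

We ask how many samples these problems require, and whether that number suffices for a polynomial-time algorithm.

### 1.1 Inadequacy of existing bounds

Known bounds for (1) come from two comparisons with convex sets.

The lower bound keeps a single level set. Estimating one convex set already costs $n^{-2/(d+1)}$ in squared error, which is $n^{-2/3}$ in the plane.

The upper bound views $f$ as an average of indicators of convex sets, and controls the noise uniformly over all such sets. This gives $n^{-1/2}$ for $d=2$, $n^{-1/2}\log n$ for $d=3$, and $n^{-2/(d+1)}$ for $d\ge4$ (Kur et al., 2019; Mukherjee et al., 2024).

The two bounds agree for $d\ge4$. They differ by a logarithm for $d=3$ and by a power of $n$ for $d=2$. The first comparison ignores that many level sets can be perturbed independently. The second ignores that the level sets are nested. In the plane, both bounds turn out to be loose.

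There is also a computational obstacle in every dimension $d\ge 2$. Quasiconcave functions do not form a convex set, and Mukherjee et al. (2024) compute the least squares estimator by a mixed-integer quadratic program.

### 1.2 Our approach and contributions

First, we determine the entropy of the class in every $L_p$, $1\le p<\infty$, up to constants. If two nested convex sets nearly touch, then every set between them has nearly the same supporting hyperplane at that place. One description can therefore serve a whole interval of levels. We refine a description only when enough levels share it, and we bound the number of refinements over all scales together.

Second, we derive exact minimax rates. For regression under squared loss, they compare with earlier bounds as follows.

| Dimension | Earlier lower bound | Earlier upper bound | Minimax rate |
|---|---|---|---|
| $d=2$ | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-4/7}$ |
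| $d=3$ | $n^{-1/2}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |
| $d\ge4$ | $n^{-2/(d+1)}$ | $n^{-2/(d+1)}$ | $n^{-2/(d+1)}$ |

The rates are unchanged if $f$ is also monotone. For unimodal densities bounded by $B$, we show that order $\varepsilon^{-(d+5)/2}\log B$ samples are necessary and sufficient for $L_1$ error $\varepsilon$.

Third, we give a polynomial-time estimator with quasiconcave output. Up to logarithms, its regression risk satisfies

$$
\mathbb E\|\hat f-f\|_p^p\ \lesssim\ \underbrace{n^{-2p/(d+5)}}_{\text{many small steps}}+\underbrace{n^{-2/(d+1)}}_{\text{one large jump}},
$$

and both terms are necessary. To our knowledge, no polynomial-time estimator with a nearly minimax guarantee was known for this class in general dimension.

### 1.3 Related work

Our results relate to three lines of research.

The first is metric entropy. Dudley (1974) and Bronshtein (1976) treated convex sets, and we use their device of projecting a surrounding sphere onto the set. Gao and Wellner (2017) treated bounded convex functions, for which a logarithm does appear at a critical $p$. Our count of refinements is analogous to the weak-$\ell_1$ estimate of Cohen et al. (1999) for functions of bounded variation. The tree coding follows ideas of Birman and Solomyak (1967) and Cohen et al. (2001). Our metric on points and directions is a version of the one in Smith (1998).

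The second is shape-constrained estimation. Han and Wellner (2016) and Kur et al. (2019) studied minimax rates for convex regression. Kur and Putterman (2022) gave an efficient, nearly minimax estimator for convex regression that also searches over simplices. Birgé (1987) obtained the rate $(\log B/n)^{1/3}$ for unimodal densities on an interval.

The third is estimation through level sets. Hartigan (1987) estimated a convex density contour, and Polonik (1995) stacked estimated contours into a density. The planar $L_1$ exponent $2/7$ already appears in that literature as an upper bound. Lee et al. (2021) bound regression error by aggregating level set errors over a grid of levels, and we use the same reduction in Section 5. To control each level, we use the floating body estimates of Bárány and Larman (1988).

### 1.4 Notation and organization

Throughout, $d\ge2$ is fixed. We write $|A|$ for the volume of a set, $\|x\|$ for the Euclidean norm, and $\|f\|_p$ for the Lebesgue $L_p$ norm. Let $\mathbb B$ be the closed unit ball and $\mathbb S$ the unit sphere. The covering and bracketing numbers are $N(\varepsilon,\mathcal F,L_p)$ and $N_{[\,]}(\varepsilon,\mathcal F,L_p)$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$, $p$ and the constants in Assumption 1.

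Section 2 gives the model. Section 3 develops the entropy bound, and Section 4 applies it to regression and density estimation. Section 5 presents the algorithm, and Section 6 discusses what remains open. Proofs are in Appendix A. Auxiliary and cited results are in Appendix B.

## 2 Quasiconcave function model

**Definition 1 (Quasiconcave classes).** Let $\mathcal Q_d$ be the set of functions $f:[0,1]^d\to[0,1]$ such that $\{f>\pi\}$ is convex for every $\pi$. Let $\mathcal Q_d^{\downarrow}$ consist of the members that are nonincreasing in each coordinate. Let $\mathcal U_d(B)$ be the set of quasiconcave probability densities on $[0,1]^d$ bounded by $B$.

We extend these functions by zero outside the cube, which preserves quasiconcavity. For $\pi>0$, let $K_\pi=K_\pi(f)$ be the closure of $\{f>\pi\}$. These sets are compact, convex and decreasing in $\pi$.

**Example 1 (Increasing returns).** The function $x_1x_2$ belongs to $\mathcal Q_2$ but is not concave.

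**Example 2 (Polyhedral level sets).** Let $g:\mathbb R\to[0,1]$ be nondecreasing. The single index model $g(\langle w,x\rangle)$ and the Leontief model $g(\min_i w_ix_i)$ belong to $\mathcal Q_d$. Each nonempty $K_\pi$ is a union of $O(1)$ simplices.

**Assumption 1 (Regression sampling).** The pairs $(X_i,Y_i)_{i\le n}$ are i.i.d. from (1). The design has a density between two positive constants on $[0,1]^d$. For a constant $\sigma>0$, the noise satisfies $\mathbb E(e^{s\xi}\mid X)\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$.

## 3 From level sets to functions: a shared coding approach

In this section we rescale the domain, so that $f:\mathbb R^d\to[0,1]$ is quasiconcave and vanishes outside $\mathbb B$.

### 3.1 Contact elements

A *contact element* is a pair $\zeta=(x,\theta)\in\mathbb R^d\times\mathbb S$. It defines the halfspace $H_\zeta=\{z:\langle\theta,z-x\rangle\le0\}$. The contact elements of a compact convex set $K$ are

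$$
\mathrm{Nor}(K)=\{(x,\theta):x\in K,\ K\subset H_{(x,\theta)}\}.
$$

We compare contact elements by

$$
\rho(\zeta,\zeta')=\max\Big\{\|x-x'\|,\ \|\theta-\theta'\|,\ |\langle\theta+\theta',x-x'\rangle|^{1/2}\Big\}.
$$

A ball of radius $\ell$ allows a displacement of order $\ell$ along the hyperplane, but only of order $\ell^2$ across it.

**Lemma 1 (Contact metric).** The function $\rho$ is a metric, and

$$
|\langle\theta,x-x'\rangle|\le\rho(\zeta,\zeta')^2. \tag{2}
$$

For $\ell\le1\le A$, a ball of radius $A\ell$ contains at most $CA^{2d}$ points of any $\ell$-separated set.

### 3.2 Heavy tiles

For $j\ge0$, put $\ell_j=2^{-j}$ and fix a maximal $\ell_j$-separated subset of $\mathbb B\times\mathbb S$. A *tile of generation $j$* is the closed $\rho$-ball of radius $2\ell_j$ around one of these points. For $j\ge1$, assign to each tile a parent of generation $j-1$ whose center is within $\ell_{j-1}$ of its own.

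Every tile is contained in its parent. By Lemma 1, the tiles form a forest with boundedly many roots and boundedly many children per tile. This forest does not depend on $f$.

**Definition 2 (Tile weight).** For a tile $\tau$ of generation $j$, let

$$
\Lambda_f(\tau)=\{\pi\in(0,1):\mathrm{Nor}(K_\pi)\cap\tau\ne\emptyset\},\qquad w_f(\tau)=\ell_j^{\,d-1}\operatorname{diam}\Lambda_f(\tau),
$$

where $\operatorname{diam}\emptyset=0$. Given $\lambda>0$, the tile is *heavy* if $w_f(\tau)\ge\lambda$, and *light* otherwise.

Thus a tile of generation $j$ is light exactly when its levels span less than

$$
t_j=\lambda\,2^{j(d-1)}.
$$

Since tiles are nested,

$$
w_f(\tau)\le 2^{-(d-1)}\,w_f(\text{parent of }\tau). \tag{3}
$$

In particular, the parent of a heavy tile is heavy.

**Proposition 1 (Few heavy tiles).** For every $f$ and $\lambda>0$, there are at most $C/\lambda$ heavy tiles in all generations together.

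A single generation can already contain order $1/\lambda$ heavy tiles. The proposition says that different generations cannot all do so. This is what removes the logarithm in dimension three.

### 3.3 Identifiability

**Definition 3 (Signature).** Fix $\lambda\in(0,1]$. The signature of $f$ consists of:

- the integer $\lfloor\sup f/\lambda\rfloor$;
- the set of heavy tiles;
- the label $\lfloor\inf\Lambda_f(\tau)/t_j\rfloor$ of each heavy tile $\tau$, where $j$ is its generation.

**Proposition 2 (Few signatures).** There are at most $e^{C/\lambda}$ signatures.

The *footprint* of a tile $\tau$ is the set $\{x:(x,\theta)\in\tau\text{ for some }\theta\}$. Let $J(x)$ be the least $j\ge0$ such that $x$ lies in the footprint of no heavy tile of generation $j$. This number is finite and depends only on the signature.

**Proposition 3 (Identifiability).** If $f$ and $g$ have the same signature, then $|f(x)-g(x)|\le Ct_{J(x)}$ for every $x\in\mathbb B$.

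The bound is weak only on the footprints of fine heavy tiles. These are the places where $f$ changes abruptly, and they have small volume.

### 3.4 Entropy bound

**Theorem 3.1 (Entropy of quasiconcave functions).** For $1\le p<\infty$ and all sufficiently small $\varepsilon$,

$$
\log N(\varepsilon,\mathcal Q_d,L_p)\ \asymp\ \log N_{[\,]}(\varepsilon,\mathcal Q_d,L_p)\ \asymp\ \varepsilon^{-\max\{(d+1)/2,\ p(d-1)/2\}}.
$$

The same holds for $\mathcal Q_d^\downarrow$.

We make two remarks. First, the two exponents meet at $p_0=(d+1)/(d-1)$. For $p\ge p_0$, the whole class has the same entropy order as the indicators of convex sets. Second, squared loss is critical exactly when $d=3$.

## 4 Two applications to nonparametric learning

### 4.1 Quasiconcave regression

**Theorem 4.1 (Minimax regression rate).** Suppose Assumption 1 holds.

(a) There is an estimator such that

$$
\sup_{f\in\mathcal Q_d}\mathbb E\|\hat f-f\|_2^2\ \lesssim\ \begin{cases}n^{-4/7},&d=2,\\ n^{-2/(d+1)},&d\ge3.\end{cases}
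$$

(b) If the noise is $N(0,\sigma^2)$ and independent of $X$, then for every $1\le p<\infty$,

$$
\inf_{\hat f}\sup_{f\in\mathcal Q_d^\downarrow}\mathbb E\|\hat f-f\|_p^p\ \gtrsim\ n^{-2p/(d+5)}+n^{-2/(d+1)}.
$$

At $p=2$ the two parts match, for both $\mathcal Q_d$ and $\mathcal Q_d^\downarrow$. In the plane, the hard functions are staircases with about $n^{2/7}$ curved steps. For $d\ge4$, a single jump is hardest. For $d=3$ the two are equally hard, and combining intermediate scales costs only a constant factor.

### 4.2 Multivariate unimodal density estimation

**Theorem 4.2 (Minimax density rate).** For all $B\ge2$, estimation from $n\ge1$ i.i.d. observations satisfies

$$
\inf_{\hat f}\sup_{f\in\mathcal U_d(B)}\mathbb E\|\hat f-f\|_1\ \asymp\ \min\Big\{1,\ \Big(\frac{\log B}{n}\Big)^{2/(d+5)}\Big\}.
$$

The constants do not depend on $B$. Formally setting $d=1$ gives the rate of Birgé (1987). The sample complexity is linear in $\log B$ in every dimension.

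## 5 Polynomial-time implementation

The estimators in Section 4 search over exponentially large nets. We now replace that search by local averages.

### 5.1 A min-max estimator

For every $x$, some open halfspace with $x$ on its boundary contains no point where $f$ exceeds $f(x)$. Hence, if every such halfspace contains a region where $f$ is demonstrably large, then $f(x)$ is large too. We take the regions to be simplices.

**Algorithm 1 (Min-max estimator).**

1. Let $\mathcal S$ be the set of nondegenerate simplices with vertices in $n^{-3}\mathbb Z^d\cap[0,1]^d$. Put $\kappa=\log(4n^2\,\#\mathcal S)$, so that $\kappa\asymp\log n$.
2. For $\Delta\in\mathcal S$, let $n_\Delta$ count the sample points in $\Delta$. In regression, let $\bar Y_\Delta$ be their mean response. Compute
$$
L(\Delta)=\begin{cases}\bar Y_\Delta-\sigma\sqrt{2\kappa/n_\Delta},&\text{regression},\\[2pt] (\sqrt{n_\Delta}-\sqrt\kappa)_+^2\big/(n|\Delta|),&\text{density estimation},\end{cases}
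$$
with $L(\Delta)=0$ if $n_\Delta=0$.
3. For $x\in[0,1]^d$, return
$$
\hat f(x)=\min_{\theta\in\mathbb S}\ \max\big\{L(\Delta):\Delta\in\mathcal S,\ \Delta\subset\{z:\langle\theta,z-x\rangle>0\}\big\},
$$
where $\max\emptyset=-\infty$. Clip the result to $[0,1]$ in regression and to $[0,B]$ in density estimation.

For fixed $\theta$, the inner maximum is a nonincreasing function of $\langle\theta,x\rangle$. Therefore $\hat f$ is quasiconcave.

For fixed $x$, the maximum depends on $\theta$ only through the signs of $\langle\theta,z-x\rangle$ at the grid points $z$. These sign patterns are the faces of a hyperplane arrangement, which can be enumerated in polynomial time (Edelsbrunner et al., 1986). Computing $\hat f(x)$ thus takes $n^{O(d^2)}$ arithmetic operations.

### 5.2 Statistical guarantees

**Theorem 5.1 (Efficient estimation).** Let $n\ge3$, and let $\hat f$ be the output of Algorithm 1.

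(a) (Regression.) Under Assumption 1, for all $f\in\mathcal Q_d$ and $1\le p<\infty$ with $p\ne(d+5)/(d+1)$,

$$
\mathbb E\|\hat f-f\|_p^p\lesssim\Big(\frac{\log n}{n}\Big)^{2p/(d+5)}+\Big(\frac{\log n}{n}\Big)^{2/(d+1)}.
$$

At $p=(d+5)/(d+1)$, the bound holds with one more factor of $\log n$.

(b) (Adaptation.) If, in addition, every $K_\pi$ is a union of at most $F\ge1$ simplices, then

$$
\mathbb E\|\hat f-f\|_2^2\lesssim(F\log^dn/n)^{2/3}.
$$

(c) (Density estimation.) For all $f\in\mathcal U_d(B)$ with $B\le n$,

$$
\mathbb E\|\hat f-f\|_1\lesssim(\log^2n/n)^{2/(d+5)}.
$$

By Theorems 4.1 and 4.2, parts (a) and (c) are optimal up to logarithms. The algorithm uses neither $p$ nor $F$. For the models in Example 2, it attains the exponent $2/3$ in every dimension.

## 6 Discussion

We have determined the entropy of bounded quasiconcave functions, the minimax squared error of regression, and the minimax $L_1$ error of density estimation, each up to constants.

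Several questions remain. The polynomial-time estimator loses logarithmic factors, and we do not know whether an efficient estimator attains the exact rates in every dimension. Its running time has an exponent that grows with $d$, so it is not yet a practical method. Finally, our upper bounds for general $L_p$ regression losses match the lower bounds only up to logarithms.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

For three contact elements, put $s_{ab}=\langle\theta_a+\theta_b,x_a-x_b\rangle$. Then

$$
s_{13}=s_{12}+s_{23}+\langle\theta_3-\theta_2,x_1-x_2\rangle+\langle\theta_1-\theta_2,x_2-x_3\rangle.
$$

Hence $|s_{13}|\le(\rho(\zeta_1,\zeta_2)+\rho(\zeta_2,\zeta_3))^2$, which gives the triangle inequality. In (2), write $2\theta=(\theta+\theta')+(\theta-\theta')$ and bound both terms by $\rho(\zeta,\zeta')^2$.

Fix $(x,\theta)$, and let

$$
E_r=\{(x',\theta'):\|x-x'\|\le r,\ \|\theta-\theta'\|\le r,\ |\langle\theta,x-x'\rangle|\le r^2\}.
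$$

The ball of radius $r$ around $(x,\theta)$ lies between $E_{r/2}$ and $E_r$. Its product measure is therefore $\lesssim r^{2d}$ for all $r$, and $\gtrsim r^{2d}$ for $r\le1$. Comparing measures proves the packing bound. ∎

### A.2 Proof of Proposition 1

Let $\Sigma$ be the sphere of radius $2$. For a nonempty compact convex $K\subset\mathbb B$ and $y\in\Sigma$, let $x$ be the point of $K$ nearest to $y$, and put

$$
\zeta_K(y)=\Big(x,\frac{y-x}{\|y-x\|}\Big)\in\mathrm{Nor}(K).
$$

Conversely, for $\zeta=(x,\theta)\in\mathbb B\times\mathbb S$, let $y(\zeta)=x+D\theta$ be the point where the ray from $x$ in direction $\theta$ meets $\Sigma$. Here

$$
D=-\langle x,\theta\rangle+\sqrt{\langle x,\theta\rangle^2+4-\|x\|^2}\in[1,3].
$$

The formula shows that $\|y(\zeta)-y(\zeta')\|\le C\rho(\zeta,\zeta')$. Also, $\zeta_K(y(\zeta))=\zeta$ for every $\zeta\in\mathrm{Nor}(K)$.

**Lemma 2 (Geometry of nested sets).** Let all sets below be nonempty compact convex subsets of $\mathbb B$.

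(a) For $y,y'\in\Sigma$, we have $\rho(\zeta_K(y),\zeta_K(y'))\le\|y-y'\|$.

(b) Let $\zeta=(x,\theta)\in\mathbb B\times\mathbb S$ and $K\subset H_\zeta$. Put $y=y(\zeta)$, $(x',\theta')=\zeta_K(y)$ and $r=\operatorname{dist}(y,K)-\|y-x\|$. Then

$$
\tfrac16\rho(\zeta,\zeta_K(y))^2\ \le\ r\ \le\ \langle\theta',x-x'\rangle\ \le\ \rho(\zeta,\zeta_K(y))^2.
$$

(c) Let $K''\subset K'\subset K$. If $\mathrm{Nor}(K)$ and $\mathrm{Nor}(K'')$ both meet a tile of generation $j$, then $\mathrm{Nor}(K')$ has an element within $C\ell_j$ of its center.

*Proof.* We use that $v\mapsto v/\|v\|$ is 1-Lipschitz on $\{\|v\|\ge1\}$.

(a) Write the two contact elements as $(x,\theta)$ and $(x',\theta')$. The nearest point map $P_K$ and the map $I-P_K$ are nonexpansive. Thus $\|x-x'\|$ and $\|\theta-\theta'\|$ are at most $\|y-y'\|$. Since $\langle\theta,x-x'\rangle\ge0\ge\langle\theta',x-x'\rangle$,

$$
|\langle\theta+\theta',x-x'\rangle|\le\langle\theta-\theta',x-x'\rangle\le\|y-y'\|^2.
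$$

(b) Let $D=\|y-x\|$. Since $x'\in H_\zeta$, we have $\langle\theta,x-x'\rangle\ge0$. Expanding $\|y-x'\|^2$ gives

$$
\|x-x'\|^2+2D\langle\theta,x-x'\rangle=(D+r)^2-D^2.
$$

Hence $r\ge0$. The right side is at most $6r$, because $D+r\le3$. Using $\|\theta-\theta'\|\le\|x-x'\|$ and $D\ge1$, we obtain

$$
\rho(\zeta,\zeta_K(y))^2\le\|x-x'\|^2+2\langle\theta,x-x'\rangle\le6r.
$$

Next, $\langle\theta',x-x'\rangle=\langle\theta',y-x'\rangle-\langle\theta',y-x\rangle\ge(D+r)-D=r$. The last inequality of (b) is (2).

(c) Choose $\zeta\in\mathrm{Nor}(K)$ and $\zeta''\in\mathrm{Nor}(K'')$ in the tile, and put $y=y(\zeta)$. By (a),

$$
\rho(\zeta_{K''}(y),\zeta'')\le\|y-y(\zeta'')\|\lesssim\ell_j,
$$

so $\rho(\zeta,\zeta_{K''}(y))\lesssim\ell_j$. Both $K'$ and $K''$ lie in $H_\zeta$. Their values of $r$ in (b) satisfy $r'\le r''\lesssim\ell_j^2$. Applying (b) to $K'$ gives $\rho(\zeta,\zeta_{K'}(y))\lesssim\ell_j$. ∎

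*Proof of Proposition 1.* Put Lebesgue measure on $\{\pi\in(0,1):K_\pi\ne\emptyset\}$ and surface measure on $\Sigma$. Let $\mu$ be the image of their product under $(\pi,y)\mapsto\zeta_{K_\pi}(y)$. This map is Borel, since it is determined by $\operatorname{dist}(y,K_\pi)$ and its gradient in $y$, and the distance is monotone in $\pi$ and continuous in $y$. The total mass of $\mu$ is at most $C$.

Let $\tau$ have generation $j$, and let $\pi$ lie strictly between $\inf\Lambda_f(\tau)$ and $\sup\Lambda_f(\tau)$. By Lemma 2(c), some $\zeta_{K_\pi}(y_\pi)$ is within $C\ell_j$ of the center of $\tau$. By Lemma 2(a), every $y\in\Sigma$ within $\ell_j$ of $y_\pi$ is mapped into the concentric ball $\tau^*$ of radius $C_1\ell_j$, where $C_1=C+1$. These $y$ have surface measure $\gtrsim\ell_j^{d-1}$. Integrating over $\pi$ gives

$$
\mu(\tau^*)\ge c\,w_f(\tau). \tag{4}
$$

Let $M(\lambda)$ count the tiles of weight at least $\lambda$. It is finite, and it is zero for $\lambda>1$. Fix an integer $s\ge1$. Call a heavy tile of generation $j$ *dominated* if some tile of the same generation, with center within $(2C_1+2)\ell_j$ of its own, has weight at least $2^s\lambda$. By Lemma 1, there are at most $C_2M(2^s\lambda)$ dominated tiles, where $C_2$ does not depend on $s$.

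We claim that any point lies in $\tau^*$ for at most $Cs$ undominated heavy tiles $\tau$. Among these tiles, let $\tau$ have the least generation $j$. Suppose another has generation at least $j+s$. By (3), its ancestor in generation $j$ has weight at least $2^s\lambda$. The center of that ancestor is within $(2C_1+2)\ell_j$ of the center of $\tau$, so $\tau$ is dominated, a contradiction. Hence only $s$ generations occur, and Lemma 1 bounds the contribution of each.

By (4) and the claim, there are at most $Cs/\lambda$ undominated heavy tiles. Therefore

$$
M(\lambda)\le Cs/\lambda+C_2M(2^s\lambda).
$$

Choose $s$ with $2^s\ge2C_2$ and iterate. This gives $M(\lambda)\le2Cs/\lambda$. ∎

### A.3 Proof of Proposition 2

The heavy tiles are specified by listing the heavy roots and then, for each heavy tile, the set of its heavy children. By Proposition 1, this takes $O(1/\lambda)$ bits. The root labels and $\lfloor\sup f/\lambda\rfloor$ have at most $(2/\lambda)^C$ joint values.

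Let $\tau$ be a heavy tile of generation $j\ge1$ with parent $\tau'$. Since $t_j=2^{d-1}t_{j-1}$, the label of $\tau'$ determines $\lfloor\inf\Lambda_f(\tau')/t_j\rfloor$. It therefore suffices to specify

$$
q_\tau=\lfloor\inf\Lambda_f(\tau)/t_j\rfloor-\lfloor\inf\Lambda_f(\tau')/t_j\rfloor.
$$

The inclusion $\Lambda_f(\tau)\subset\Lambda_f(\tau')$ gives $0\le q_\tau\le1+w_f(\tau')/\lambda$. Each tile has boundedly many children, so Proposition 1 yields

$$
\sum_\tau\log(2+q_\tau)\lesssim\sum_{i\ge0}M(2^i\lambda)\log(3+2^{i+1})\lesssim\frac1\lambda.
$$

Since $\sum_{q\ge0}(2+q)^{-2}<1$, at most $e^{2R}$ nonnegative integer sequences of a given length satisfy $\sum\log(2+q_\tau)\le R$. Taking $R=C/\lambda$ completes the count. ∎

### A.4 Proof of Proposition 3

Fix $x\in\mathbb B$ and write $J=J(x)$. Since $t_{J+5}\asymp t_J$, by symmetry it suffices to show that

$$
I=\{\pi:\ f(x)<\pi<g(x)-t_{J+5}\}
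$$

has length at most $Ct_J$. Assume that $I$ is nonempty.

The signature gives $\sup g<\sup f+\lambda$, so $K_\pi=K_\pi(f)$ is nonempty for all $\pi\in I$. The convex set $\{f>f(x)\}$ does not contain $x$. Hence it lies in $H_\zeta$ for some $\zeta=(x,\theta)$, and so does every $K_\pi$ with $\pi\in I$. Put

$$
\zeta_\pi=(x_\pi,\theta_\pi)=\zeta_{K_\pi}(y(\zeta)),\qquad\rho_\pi=\rho(\zeta,\zeta_\pi)\le2.
$$

We divide the levels in $I$ into two cases.

*Case 1: $\rho_\pi\le\ell_J$.* Choose a tile of generation $J$ with center within $\ell_J$ of $\zeta$. Its footprint contains $x$, so it is light. It contains $\zeta_\pi$ for every level in this case. These levels therefore span less than $t_J$.

*Case 2: $\rho_\pi>\ell_J$.* Choose $j$ with $32\ell_j<\rho_\pi\le64\ell_j$. Then $5\le j\le J+5$. Let $\tau$ be a tile of generation $j$ with center within $\ell_j$ of $\zeta_\pi$, so that $\pi\in\Lambda_f(\tau)$. We show that $\tau$ is light.

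Suppose it is heavy. Then $f$ and $g$ give it the same label. Hence there are a level $\pi'<\pi+t_j$ and an element $(x',\theta')\in\mathrm{Nor}(K_{\pi'}(g))\cap\tau$. This element is within $3\ell_j$ of $\zeta_\pi$. By Lemma 2(b) and (2),

$$
\begin{aligned}
\langle\theta',x-x'\rangle&=\langle\theta_\pi,x-x_\pi\rangle+\langle\theta'-\theta_\pi,x-x_\pi\rangle+\langle\theta',x_\pi-x'\rangle\\
&\ge\tfrac16\rho_\pi^2-3\ell_j\rho_\pi-9\ell_j^2>0.
\end{aligned}
$$

Thus $x\notin K_{\pi'}(g)$. It follows that $g(x)\le\pi'<\pi+t_{J+5}$, which contradicts $\pi\in I$.

Each level in Case 2 therefore belongs to $\Lambda_f(\tau)$ for a light tile $\tau$ of some generation $j\le J+5$, with center within $65\ell_j$ of $\zeta$. By Lemma 1, each generation has boundedly many such tiles.

Combining the cases, the length of $I$ is at most $t_J+C\sum_{j\le J+5}t_j\lesssim t_J$. ∎

### A.5 Proof of Theorem 3.1

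*Upper bound.* For each signature, choose a representative $f$ and form the bracket $f(x)\pm Ct_{J(x)}$, clipped to $[0,1]$. By Propositions 2 and 3, at most $e^{C/\lambda}$ such brackets cover the class.

By (2), a footprint of generation $j$ has volume $\lesssim\ell_j^{d+1}$. If $J(x)=j+1$, then $x$ lies in the footprint of a heavy tile of generation $j$. For $p_0=(d+1)/(d-1)$, we have $t_{j+1}^{p_0}\ell_j^{d+1}=2^{d+1}\lambda^{p_0}$, independently of $j$. Hence

$$
\int_{\mathbb B}t_{J(x)}^{p_0}\,dx\lesssim\lambda^{p_0}(1+M(\lambda))\lesssim\lambda^{2/(d-1)}.
$$

For $p\le p_0$, Hölder's inequality bounds the $L_p$ width of each bracket by $C\lambda^{2/(d+1)}$. For $p\ge p_0$, the pointwise width is at most one, so the $L_p$ width is at most $C\lambda^{2/(p(d-1))}$. Solving for $\lambda$ proves the bracketing bound, which implies the covering bound.

*Lower bound.* We apply the standard cap construction to many nested balls. Let $H\ge1$ be an integer, and let $\delta\le1/(2H)$ be below a small constant. Put $r_i=1-(i-1)/(2H)$ for $1\le i\le H$.

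Choose $6\sqrt\delta$-separated unit vectors $\theta_1,\dots,\theta_{2G}$ whose coordinates are all at least $1/(2\sqrt d)$. This is possible with $G\asymp\delta^{-(d-1)/2}$. Define the caps

$$
A_{i,a}=\{x:\|x\|\le r_i,\ \langle\theta_a,x\rangle>r_i-\delta\}.
$$

The cap $A_{i,a}$ lies within $\sqrt{2\delta}$ of $r_i\theta_a$ and in the shell $r_i-\delta<\|x\|\le r_i$. The caps are therefore disjoint and contained in the cube. Each has volume $\asymp\delta^{(d+1)/2}$.

For $\omega\in\{0,1\}^{H\times G}$, put

$$
D_i^\omega=\big(r_i\mathbb B\cap[0,1]^d\big)\setminus\bigcup_{a\le G}A_{i,\,2a-\omega_{ia}},\qquad f_\omega=\frac1H\sum_{i\le H}\mathbf 1_{D_i^\omega}. \tag{5}
$$

The sets $D_i^\omega$ are convex, nested, and closed under decreasing a coordinate within the cube. Hence $f_\omega\in\mathcal Q_d^\downarrow$. Changing one bit of $\omega$ changes $f_\omega$ by $1/H$ on two congruent caps and nowhere else.

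By the Varshamov–Gilbert bound, there are $e^{cHG}$ of these functions with pairwise distances

$$
\|f_\omega-f_{\omega'}\|_p^p\gtrsim HG\cdot H^{-p}\delta^{(d+1)/2}\asymp\delta H^{1-p}.
$$

Taking $H=1$ and $\delta\asymp\varepsilon^p$ gives the exponent $p(d-1)/2$. Taking $H=\lfloor1/(2\delta)\rfloor$ and $\delta\asymp\varepsilon$ gives the exponent $(d+1)/2$. ∎

### A.6 Proof of Theorem 4.1

(a) Let $\alpha=\max\{(d+1)/2,\,d-1\}$. By Theorem 3.1, there is an $L_2$ $\varepsilon$-net $\mathcal G\subset\mathcal Q_d$ with $\log\#\mathcal G\lesssim\varepsilon^{-\alpha}$. Let $\hat f$ be the least squares estimator over $\mathcal G$.

For $g\in\mathcal G$, put $h=g-f$, $R(g)=\mathbb Eh(X)^2$, and

$$
Z_i(g)=(Y_i-g(X_i))^2-(Y_i-f(X_i))^2=h(X_i)^2-2\xi_ih(X_i).
$$

With $\eta=1/(1+4\sigma^2)$, the noise assumption and $|h|\le1$ give

$$
\mathbb Ee^{-\eta Z_i(g)}\le\mathbb Ee^{-\eta h(X)^2/2}\le e^{-\eta R(g)/4}.
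$$

By Jensen's inequality,

$$
\mathbb E\max_{g\in\mathcal G}\Big\{\frac n4R(g)-\sum_iZ_i(g)\Big\}\le\frac{\log\#\mathcal G}{\eta}.
$$

Since $\hat f$ minimizes $\sum_iZ_i(g)$, it follows that

$$
\mathbb ER(\hat f)\le4\min_{g\in\mathcal G}R(g)+\frac{4\log\#\mathcal G}{\eta n}\lesssim\varepsilon^2+\frac{\varepsilon^{-\alpha}}n.
$$

Take $\varepsilon\asymp n^{-1/(2+\alpha)}$, and use $R(g)\asymp\|g-f\|_2^2$.

(b) Use the family (5). Neighboring parameters give sample laws with Kullback–Leibler divergence $\lesssim n\delta^{(d+1)/2}/H^2$. This divergence is at most one for both choices

$$
H=1,\ \ \delta=cn^{-2/(d+1)},\qquad\text{and}\qquad H=\lfloor1/(2\delta)\rfloor,\ \ \delta=cn^{-2/(d+5)}.
$$

Fact B.1 bounds the risk below by $c\,\delta H^{1-p}$. The two choices give the two terms. ∎

### A.7 Proof of Theorem 4.2

*Upper bound.* Let $m=\lceil\log_2B\rceil$. Write $f=\sum_{i=0}^mf_i$, where $f_0=\min(f,1)$ and $f_i=(\min(f,2^i)-2^{i-1})_+$ for $i\ge1$. Each $f_i$ is quasiconcave, is bounded by $2^i$, and vanishes outside $S_i$. Here $S_0=[0,1]^d$ and $S_i=\{f>2^{i-1}\}$.

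Let $v_i$ be the least power of two that is at least $\max(|S_i|,4^{-i})$. Since $\int f=1$,

$$
1=v_0\ge v_1\ge\dots\ge v_m\ge4^{-m},\qquad\sum_i2^iv_i\le C.
$$

There are at most $2^{3m}$ such sequences.

Start with $P_0=[0,1]^d$. Apply Lemma 3(b) to $(P_{i-1},v_i)$ to obtain a parallelepiped $P_i\supset S_i$ of volume $C_*v_i$. Given the $v_i$, the number of possible sequences $(P_i)$ is at most

$$
\prod_{i=1}^m(2C_*v_{i-1}/v_i)^C\le e^{Cm}.
$$

After an affine map from $P_i$ to the cube, $2^{-i}f_i$ belongs to $\mathcal Q_d$. By Theorem 3.1, we can approximate $f_i$ within $L_1$ error $\varepsilon2^i|P_i|$ from a set of log-cardinality $C\varepsilon^{-(d+1)/2}$. These errors sum to at most $C\varepsilon$. Therefore

$$
\log N(C\varepsilon,\mathcal U_d(B),L_1)\lesssim\varepsilon^{-(d+1)/2}\log B.
$$

Apply Fact B.2 with $\varepsilon\asymp(\log B/n)^{2/(d+5)}$. If this value exceeds a constant, return any fixed density instead.

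*Lower bound.* Now put $m=\lceil d^{-1}\log_2B\rceil$, and use (5) with $H=\lfloor1/(2\delta)\rfloor$. The integral $\gamma=\int f_\omega\le1$ does not depend on $\omega$. For parameters $\omega_0,\dots,\omega_{m-1}$, define on the cube

$$
g(x)=1-\frac\gamma4+\frac1{4m}\sum_{s=0}^{m-1}2^{sd}f_{\omega_s}(2^sx).
$$

This is a density. Since $2^{(m-1)d}\le B$, it is bounded by $1+B/2\le B$.

Each $D_i^\omega$ lies between the positive parts of the balls of radii $1/2$ and $1$. Hence all the sets $2^{-s}D_i^{\omega_s}$ form one nested family, and $g\in\mathcal U_d(B)$.

Changing one bit of $\omega_s$ changes $g$ by $2^{sd}/(4mH)$ on a set of volume $\asymp2^{-sd}\delta^{(d+1)/2}$. On that set, $g\gtrsim2^{sd}/m$. This follows from the constant term if $s=0$, and from the term of index $s-1$ otherwise. The chi-square divergence between neighboring densities is thus $\lesssim\delta^{(d+5)/2}/m$.

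Take $\delta=c\min\{1,(m/n)^{2/(d+5)}\}$. Fact B.1, applied to the $mHG$ bits, bounds the risk below by a constant times

$$
mHG\cdot\frac{\delta^{(d+1)/2}}{mH}\asymp\delta.
$$

Since $m\asymp\log B$, the proof is complete. ∎

### A.8 Proof of Theorem 5.1

We may assume that $n$ exceeds a constant. For a compact convex set $K$, define its *wet part*

$$
W(K,v)=\{x\in K:\ |K\cap H|\le v\text{ for some closed halfspace }H\ni x\}.
$$

We first record two deterministic properties of Algorithm 1.

(i) If $L(\Delta)\le\sup_\Delta f$ for all $\Delta$, then $\hat f\le f$. To see this, choose $\theta$ so that $\{f>f(x)\}\subset H_{(x,\theta)}$.

(ii) Let $v\ge n^{-2}$ and $\pi'\le\pi$. Suppose $L(\Delta)\ge\pi'$ whenever $\Delta\subset\{f>\pi\}$ and $|\Delta|\ge c_*v$. Then $\hat f\ge\pi'$ on $K_\pi\setminus W(K_\pi,v)$.

For (ii), take such a point $x$. Every halfspace with $x$ on its boundary meets $K_\pi$ in volume greater than $v$. Lemma 3(a) gives a suitable simplex in the interior of this intersection, and the interior of $K_\pi$ lies in $\{f>\pi\}$.

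Let $P$ be the law of $X$. By Fact B.3 and a union bound, with probability at least $1-n^{-2}$, every $\Delta\in\mathcal S$ satisfies

$$
\big|\sqrt{n_\Delta}-\sqrt{nP(\Delta)}\big|\le\sqrt\kappa,\qquad\Big|\sum_{i:X_i\in\Delta}\xi_i\Big|\le\sigma\sqrt{2\kappa n_\Delta}.
$$

The second inequality concerns regression only. On this event, the hypothesis of (i) holds in both problems. By clipping, the complementary event contributes $O(1/n)$ to each risk.

(a) Fix $t\in(0,1]$ and put $v=C\kappa/(nt^2)$ with $C$ large. If $\Delta\subset\{f>\pi\}$ and $|\Delta|\ge c_*v$, then $n_\Delta\gtrsim nv$. Consequently,

$$
L(\Delta)\ge\pi-2\sigma\sqrt{2\kappa/n_\Delta}\ge\pi-t.
$$

Suppose $f(x)-\hat f(x)>2t$. Choose a positive multiple $\pi$ of $t$ with $f(x)-t\le\pi<f(x)$. Then $\hat f(x)<\pi-t$, so (ii) places $x$ in $W(K_\pi,v)$. There are at most $1/t$ such levels. By Fact B.4,

$$
|\{f-\hat f>2t\}|\lesssim\min\Big\{1,\ t^{-(d+5)/(d+1)}\Big(\frac{\log n}n\Big)^{2/(d+1)}\Big\}.
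$$

Integrating against $t^{p-1}\,dt$ on $(0,1]$ proves (a).

(b) If $K_\pi$ is a union of $F$ simplices, its wet part lies in the union of their wet parts. The simplex bound in Fact B.4 now gives

$$
|\{f-\hat f>2t\}|\lesssim\min\{1,\ F\log^dn/(nt^3)\}.
$$

Integrating against $t\,dt$ proves (b).

(c) Put $\varepsilon=(\log^2n/n)^{2/(d+5)}$ and $v_\pi=16\kappa/(c_*n\varepsilon^2\pi)$. For $\pi\le B\le n$, we have $v_\pi\ge n^{-2}$. If $\Delta\subset\{f>\pi\}$ and $|\Delta|\ge c_*v_\pi$, then $nP(\Delta)\ge16\kappa/\varepsilon^2$. Hence

$$
L(\Delta)\ge(1-\varepsilon/2)^2P(\Delta)/|\Delta|\ge(1-\varepsilon)\pi.
$$

By (ii) and the layer cake formula,

$$
\int\hat f\ge(1-\varepsilon)\int_\varepsilon^B\big(|K_\pi|-|W(K_\pi,v_\pi)|\big)\,d\pi.
$$

We have $\hat f\le f$, $\int_0^B|K_\pi|\,d\pi=1$ and $|K_\pi|\le1$. Fact B.4 and Hölder's inequality therefore give

$$
\|f-\hat f\|_1\le2\varepsilon+\int_\varepsilon^B|W(K_\pi,v_\pi)|\,d\pi\lesssim\varepsilon+\Big(\frac{\kappa\log(B/\varepsilon)}{n\varepsilon^2}\Big)^{2/(d+1)}\lesssim\varepsilon.\qquad∎
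$$

## Appendix B. Auxiliary results

**Lemma 3 (Discrete inner and outer approximation).** There are constants $c_*\le1\le C_*$ with the following properties.

(a) For $n$ above a constant, every convex $K\subset[0,1]^d$ with $|K|\ge n^{-2}$ contains in its interior a simplex $\Delta\in\mathcal S$ with $|\Delta|\ge c_*|K|$.

(b) Let $P$ be a parallelepiped and $0<v\le|P|$. There is a family of at most $(2|P|/v)^C$ parallelepipeds of volume $C_*v$ such that every convex $K\subset P$ with $|K|\le v$ lies in one of them.

*Proof.* We use John's theorem: a convex body contains an ellipsoid whose concentric dilation by $d$ contains the body.

(a) The John ellipsoid of the closure of $K$ has volume $\gtrsim|K|$ and bounded semi-axes. Its least semi-axis is therefore $\gtrsim n^{-2}$. Map the ellipsoid affinely to $\mathbb B$. Every point is now within $C/n$ of the image of the grid. Inscribe a regular simplex in $\frac12\mathbb B$ and round its vertices to that image. For large $n$, the result lies in the interior of $\mathbb B$ and has volume bounded below.

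(b) By affine invariance, take $P=[0,1]^d$. For nonempty $K$, Steiner's formula gives $|K+v\mathbb B|\lesssim v$. By John's theorem, $K+v\mathbb B\subset a+A[-1,1]^d$, where $a$ and $A$ have bounded entries and $|\det A|\lesssim v$. This parallelepiped contains a ball of radius $v$, so $\|A^{-1}\|\lesssim1/v$.

Round $a$ and $A$ entrywise to multiples of $cv$, obtaining $\tilde a$ and $\tilde A$. For small $c$, the set $\tilde a+2\tilde A[-1,1]^d$ contains $K$ and has positive volume at most $C_*v$. Dilate it about its center to volume exactly $C_*v$. There are at most $(2/v)^C$ rounded pairs. ∎

We close with the published results used in the proofs.

**Fact B.1 (Assouad's lemma; see Tsybakov, 2009, Chapter 2).** Let $(f_\omega)$ be indexed by $\{0,1\}^R$, and let $A_1,\dots,A_R$ be disjoint sets. Suppose the restriction of $f_\omega$ to $A_a$ depends only on $\omega_a$, and its two versions are at $L_p$ distance at least $\beta^{1/p}$. If the sample laws of neighboring parameters have Kullback–Leibler divergence at most one, then $\inf_{\hat f}\max_\omega\mathbb E\|\hat f-f_\omega\|_p^p\ge c_pR\beta$.

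**Fact B.2 (Yatracos, 1985).** For a class $\mathcal F$ of densities with finite covering number at scale $\varepsilon$, some estimator satisfies

$$
\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_1\lesssim\varepsilon+\sqrt{\log(2N(\varepsilon,\mathcal F,L_1))/n}.
$$

**Fact B.3 (Okamoto, 1959).** If $Z$ is binomial and $u>0$, then $\mathbb P(|\sqrt Z-\sqrt{\mathbb EZ}|>u)\le2e^{-u^2}$.

**Fact B.4 (Bárány and Larman, 1988).** For every convex body $K\subset\mathbb R^d$ and $v>0$,

$$
|W(K,v)|\le C\,v^{2/(d+1)}|K|^{(d-1)/(d+1)}.
$$

If $K$ is a simplex, then $|W(K,v)|\le Cv\log^{d-1}(e+|K|/v)$. These bounds are usually stated for $|K|=1$ and small $v$. The forms above follow by scaling and from $W(K,v)\subset K$.
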